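\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cvd}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the viscosity characterization of a thermostatic differential game, with a corrected corner condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the infinite horizon zero-sum game of Bagagiolo, Maggistro and Zoppello, in which each player drives a delayed thermostat. We keep their hypotheses: bounded Lipschitz data, decoupled dynamics, a running cost decoupled in the controls, and controllability on the thresholds. We give a short, self-contained proof that both value functions equal the unique bounded continuous viscosity solution of four Hamilton-Jacobi-Isaacs equations coupled on the boundary. Continuity and uniqueness follow from the same comparison argument. Uniqueness needs no condition at the corners, where both players are on a threshold. For existence we impose there the usual relaxed condition, since an example shows that the original corner condition may leave the system without solutions.
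\end{abstract}

\section{Introduction}

Two players move in $\R^n$ and $\R^m$ according to
\begin{equation}\label{eq:dyn}
X'(t)=f(X(t),W(t),\alpha(t)),\qquad Y'(t)=g(Y(t),Z(t),\beta(t)).
\end{equation}
Here $\alpha,\beta$ are their controls, and $W,Z\in\{-1,1\}$ are the outputs of two delayed thermostats, driven by a component of $X$ and by a component of $Y$. The first player pays the second one the amount
\[
J=\int_0^{+\infty}e^{-\lambda t}\Big(\ell_1(X,W,Y,Z,\alpha)+\ell_2(X,W,Y,Z,\beta)\Big)dt .
\]
The data are bounded and Lipschitz in the states, and a player standing on a switching threshold can move to either side of it. The main theorem of Bagagiolo-Maggistro-Zoppello \cite[Theorem 7]{hybrid} states that each of the value functions $\underline V,\overline V$ is the only bounded continuous viscosity solution of a system of Hamilton-Jacobi-Isaacs (HJI) equations that satisfies a compatibility inequality at the corners, namely the states where both players are on a threshold.

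The proof in \cite{hybrid} rests on the theory of exit-cost games developed in \cite{exit}. Continuity is obtained by building state-constrained non-anticipating strategies and gluing them across the switches. A dynamic programming principle (DPP) at the switching instants then yields four exit-cost games, and uniqueness comes from a contraction built in three stages. Our goal is a proof that needs none of these constructions and quotes no result on exit-time problems. It has three steps.

The first step is an elementary estimate. If one player uses a constant control for a time $s$, and postpones the rest of its control by $s$, then its path is merely shifted in time, switches included, and the cost changes by $O(s)$. We thus never have to match the switching instants of two different paths.

The second step applies this estimate to the semicontinuous envelopes of the values. An outward control gives a boundary inequality, and an inward control shows that boundary values are attained from the interior. The same properties hold for every bounded continuous viscosity solution.

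The third step is a comparison principle for the whole system at once. Among the maximum points of the penalized difference of a subsolution and a supersolution, we take one with the fewest players on a threshold. At this point the coupling plays no role, and an ordinary doubling of variables applies. Continuity, the equality $\underline V=\overline V$ and uniqueness follow together.

One clause of the original statement has to be changed. At the corners, the definition of subsolution in \cite{hybrid} requires the differential inequality when $\psi_X\neq u>\psi_Y$, where $\psi_X,\psi_Y$ are the values of $u$ after a switch of $X$ and of $Y$. The value function can violate this requirement (Remark \ref{rem:example}). We use the usual relaxed premise $u>\max\{\psi_X,\psi_Y\}$, and symmetrically for supersolutions. At all other points our definition is that of \cite{hybrid}. Our uniqueness statement uses neither a corner condition nor the compatibility inequality, so it contains the original one. We also determine exactly when the original clause holds.

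\medskip
{\it Motivations and literature.}

For the delayed relay see Visintin \cite{vis}, and for applications of the game see \cite{hybrid}. The reduction to exit-time problems followed by a fixed point argument was used for one controller in Bagagiolo \cite{bag} and Bagagiolo-Danieli \cite{bagdan}. State-constrained non-anticipating strategies are constructed in Bettiol-Cardaliaguet-Quincampoix \cite{bcq} and in \cite{exit}. For the present game we know of no treatment other than \cite{hybrid}.

Several of our tools are classical, although we prove what we use. Inserting a constant control and postponing the rest is the basic move in Soner's construction of constrained controls \cite{son}. The decoupling of the cost is exploited in \cite[Section 7]{exit} to estimate a non-anticipating version of that construction. We make the move only once, at time zero. The doubling of variables with an inward shift is also due to Soner, and doubling is applied in \cite{exit} to games with prescribed exit costs. Deducing continuity from a comparison of envelopes goes back to Barles-Perthame \cite{barper} and Ishii \cite{ish}, and the use of non-tangential limits in such comparisons to Katsoulakis \cite{kat} and Barles-Rouy \cite{barrou}. Changing mode at a maximum point is familiar from optimal switching, see Capuzzo Dolcetta-Evans \cite{capeva}. Hamiltonians restricted to inward controls appear in Ishii-Koike \cite{ishkoi} and Koike \cite{koi}. The dynamic programming and barrier arguments are standard, see Evans-Souganidis \cite{evasou} and Bardi-Capuzzo Dolcetta \cite{barcap}. What we add is that a single delay supplies the boundary information needed to compare the envelopes, and that the hysteresis lets one comparison cover all four equations.

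\medskip
{\it Plan of the paper.}

Sections \ref{sec:relay} and \ref{sec:game} describe the dynamics, the game and the HJI system. Sections \ref{sec:delay}, \ref{sec:strong} and \ref{sec:comparison} carry out the three steps and end with the main result, Theorem \ref{thm:main}. Section \ref{sec:corner}, which the proof does not use, examines the original corner condition. Section \ref{sec:end} concludes.

\section{The thermostatic dynamics}\label{sec:relay}

Fix thresholds $\rho_{-1}<\rho_1$ and a unit vector $\zeta_X\in\R^n$. For $\bx=(x,w)\in\R^n\times\{-1,1\}$ put
\[
d_X(\bx)=w\,(x\cdot\zeta_X-\rho_{-w}),\qquad \cX=\{d_X\ge0\},\qquad \partial\cX=\{d_X=0\}.
\]
The set $\cX$ of admissible states consists of two disjoint closed half-spaces, with inner normals $w\zeta_X$, and carries the distance of $\R^{n+1}$. For $\bx\in\partial\cX$ the switched state is $\bx^\sharp=(x,-w)$. The hysteresis is expressed by
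\begin{equation}\label{eq:gap}
d_X(\bx^\sharp)=\rho_1-\rho_{-1}>0,\qquad\mbox{so that }\bx^\sharp\in\cX\setminus\partial\cX .
\end{equation}

Let $A$ be a compact set, and let $f(x,w,a)$ be continuous, bounded by $M$, and Lipschitz in $x$ uniformly in $(w,a)$. Given $\bx\in\cX$ and a measurable $\alpha:[0,+\infty[\to A$, the trajectory $\bX(t;\bx,\alpha)=(X(t),W(t))$ is constructed as in \cite[Section 2]{hybrid}. Solve $X'=f(X,w,\alpha)$, $X(0)=x$, with $w$ frozen, and let $\tau=\inf\{t\ge0: d_X(X(t),w)<0\}$ be the first switching instant. On $[0,\tau]$ the state is $(X(t),w)$. For $t>\tau$, repeat the procedure from $(X(\tau),-w)$.

We call $a\in A$ {\it inward} at $\bx\in\partial\cX$ if $f(\bx,a)\cdot w\zeta_X>0$, and {\it outward} if $f(\bx,a)\cdot w\zeta_X<0$. At $\bx\notin\partial\cX$, every $a$ is inward by convention. We need four facts.

\begin{itemize}
\item[(T1)] $X$ is $M$-Lipschitz, and consecutive switching instants are at least $\mu=(\rho_1-\rho_{-1})/M$ apart.
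\item[(T2)] $\bX(s;\bx,\alpha)$ depends on $\alpha$ only through its restriction to $[0,s]$, and $\bX(t+s;\bx,\alpha)=\bX(t;\bX(s;\bx,\alpha),\alpha(\cdot+s))$.
\item[(T3)] If $a$ is inward at $\bx$, there is $s_0>0$ such that $\bX(\cdot;\bx',a)$ does not switch in $[0,s_0]$ for any $\bx'\in\cX$ close to $\bx$.
\item[(T4)] If $a$ is outward at $\bx\in\partial\cX$, the first switching instant of $\bX(\cdot;\bx',a)$ tends to $0$ as $\bx'\to\bx$.
\end{itemize}
The first two follow from the construction and \eqref{eq:gap}. For the last two, the derivative of $d_X$ along the frozen solution is $f\cdot w\zeta_X$, which near $\bx\in\partial\cX$ keeps its sign and stays away from zero. If $\bx\notin\partial\cX$, (T3) follows from the bound on the speed.

For the second player we have thresholds $\eta_{-1}<\eta_1$, a unit vector $\zeta_Y\in\R^m$, a control set $B$ and a dynamics $g$. We define $\by=(y,z)$, $d_Y$, $\cY$, $\partial\cY$, $\by^\sharp$ and $\bY(t;\by,\beta)$ in the same way.

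\section{The switching game and its HJI system}\label{sec:game}

A state of the game is a point $P=(\bx,\by)\in\cX\times\cY$. This set has four components, the {\it sectors}, one for each label $(w,z)$. Within a sector we identify $P$ with $(x,y)\in\R^{n+m}$, and $\nabla$ is the gradient in $(x,y)$. The {\it corners} are the points of $\partial\cX\times\partial\cY$.

\medskip
{\it Main Assumptions}
\begin{itemize}
\item $A,B$ are compact and $\lambda>0$.
\item $f(\bx,a)$, $g(\by,b)$, $\ell_1(P,a)$, $\ell_2(P,b)$ are continuous, bounded in norm by $M$, and $L$-Lipschitz in $(x,y)$. The running cost is $\ell=\ell_1+\ell_2$.
\item At each point of $\partial\cX$ and of $\partial\cY$ there are an inward and an outward control.
\end{itemize}
These are the hypotheses of \cite[Theorem 7]{hybrid}, without the condition $\ell\ge0$, and they are in force throughout. We may take $L\ge M$. Since different sectors are at distance at least $2$, the $\ell_i$ are then $L$-Lipschitz on the whole of $\cX\times\cY$.

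Let $\cA,\cB$ be the sets of measurable controls. A map between sets of controls is non-anticipating if, for every $t$, controls that agree a.e.\ on $[0,t]$ have images that agree a.e.\ on $[0,t]$. Let $\Gamma$ and $\Xi$ be the sets of such maps $\cB\to\cA$ and $\cA\to\cB$. The cost and the values, in the sense of Elliott-Kalton \cite{ellkal}, are
\begin{gather*}
J(P,\alpha,\beta)=\int_0^{+\infty}e^{-\lambda t}\ell\big(\bX(t;\bx,\alpha),\bY(t;\by,\beta),\alpha(t),\beta(t)\big)dt,\\
\underline V(P)=\inf_{\gamma\in\Gamma}\sup_{\beta\in\cB}J(P,\gamma[\beta],\beta),\qquad
\overline V(P)=\sup_{\xi\in\Xi}\inf_{\alpha\in\cA}J(P,\alpha,\xi[\alpha]).
\end{gather*}
They are bounded by $2M/\lambda$. We write $J_s$ for the same integral over $[0,s]$.

By the decoupling, the upper and lower Hamiltonians both equal
\begin{gather*}
H(P,p,q)=\max_{a\in A}H_a(P,p,q),\quad\mbox{where}\\
H_a(P,p,q)=-f(\bx,a)\cdot p-\ell_1(P,a)+\min_{b\in B}\{-g(\by,b)\cdot q-\ell_2(P,b)\}.
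\end{gather*}
For $P,Q$ in the same sector and $\pi,\pi'\in\R^{n+m}$ we have
\begin{equation}\label{eq:H}
|H(P,\pi)-H(Q,\pi')|\le 2L|P-Q|(1+|\pi'|)+2M|\pi-\pi'|.
\end{equation}
Given $u:\cX\times\cY\to\R$, set $u^X(P)=u(\bx^\sharp,\by)$ if $\bx\in\partial\cX$, $u^Y(P)=u(\bx,\by^\sharp)$ if $\by\in\partial\cY$, and $u^{XY}(P)=u(\bx^\sharp,\by^\sharp)$ at the corners. The HJI system is
\begin{equation}\label{eq:HJI}
\left\{\begin{array}{ll}
\lambda u+H(P,\nabla u)=0&\mbox{if }\bx\notin\partial\cX,\ \by\notin\partial\cY,\\
u=u^X&\mbox{if }\bx\in\partial\cX,\ \by\notin\partial\cY,\\
u=u^Y&\mbox{if }\bx\notin\partial\cX,\ \by\in\partial\cY,\\
u=u^X\mbox{ or }u=u^Y&\mbox{if }\bx\in\partial\cX,\ \by\in\partial\cY.
\end{array}\right.
\end{equation}
Test functions $\varphi$ are $C^1$ on a closed sector, and local extrema are relative to that sector. A bounded continuous $u$ is a {\it viscosity subsolution} if $\lambda u(P)+H(P,\nabla\varphi(P))\le0$ at each local maximum point $P$ of $u-\varphi$ that falls under one of the cases
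\begin{equation}\label{eq:cases}
\begin{array}{lll}
1)&\bx\notin\partial\cX,\ \by\notin\partial\cY;&\\
2)&\bx\in\partial\cX,\ \by\notin\partial\cY,& u(P)>u^X(P);\\
3)&\bx\notin\partial\cX,\ \by\in\partial\cY,& u(P)>u^Y(P);\\
4)&\bx\in\partial\cX,\ \by\in\partial\cY,& u(P)>u^X(P)\mbox{ and }u(P)>u^Y(P).
\end{array}
\end{equation}
For a {\it supersolution}, take local minima and reverse all the inequalities. A {\it solution} is both. We add the words {\it off the corners} when only cases 1)--3) are imposed. These three cases are exactly those of \cite[Section 3]{hybrid}.

\begin{Remark}\label{rem:sym}
Exchange the players and replace $\ell$ by $-\ell$. The new game satisfies the Main Assumptions, its lower and upper values are $-\overline V$ and $-\underline V$, and its Hamiltonian is $-H(P,-\pi)$. Hence $v$ is a supersolution exactly when $-v$ is a subsolution for the new game. It is therefore enough to prove statements about subsolutions, provided that both values are covered.
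\end{Remark}

\section{Delay estimate and DPP}\label{sec:delay}

\begin{Proposition}\label{prop:delay}
Under the Main Assumptions there is $C>0$ with the following property. Let $V\in\{\underline V,\overline V\}$, $P=(\bx,\by)$, $a\in A$, $0<s\le1$ and $\bx'=\bX(s;\bx,a)$. Then
\begin{align}
V(\bx,\by)&\le V(\bx',\by)+Cs,\label{eq:delay}\\
V(\bx,\by)&\le\sup_{\beta\in\cB}\Big\{J_s(P,a,\beta)+e^{-\lambda s}V\big(\bx',\bY(s;\by,\beta)\big)\Big\}.\label{eq:dpp}
\end{align}
\end{Proposition}

Inequality \eqref{eq:dpp} is one half of the usual DPP at a fixed time. The point of \eqref{eq:delay} is that the second player does not move.

\medskip
{\it Proof.} For $\alpha\in\cA$, let $D\alpha$ equal $a$ on $[0,s]$ and $\alpha(\cdot-s)$ afterwards. Fix $\alpha,\beta$ and write $\bX=\bX(\cdot;\bx,D\alpha)$, $\bY=\bY(\cdot;\by,\beta)$. By (T2), the trajectory from $\bx'$ with control $\alpha$ is $\bX(\cdot+s)$. Changing variable in the integral of $\ell_1$ only, we get
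\begin{align*}
J(\bx,\by,D\alpha,\beta)&=\int_0^se^{-\lambda t}\ell_1(\bX(t),\bY(t),a)\,dt\\
&\quad+e^{-\lambda s}\int_0^{+\infty}e^{-\lambda t}\ell_1(\bX(t+s),\bY(t+s),\alpha(t))\,dt\\
&\quad+\int_0^{+\infty}e^{-\lambda t}\ell_2(\bX(t),\bY(t),\beta(t))\,dt,\\
J(\bx',\by,\alpha,\beta)&=\int_0^{+\infty}e^{-\lambda t}\ell(\bX(t+s),\bY(t),\alpha(t),\beta(t))\,dt .
\end{align*}
The two costs thus differ by at most
\[
2Ms+L\int_0^{+\infty}e^{-\lambda t}\Big(|\bX(t+s)-\bX(t)|+|\bY(t+s)-\bY(t)|\Big)dt .
\]
Let $\tau_0<\tau_1<\cdots$ be the switching instants of $\bX$. By (T1), $\tau_k\ge k\mu$ and $|\bX(t+s)-\bX(t)|\le Ms+2\,\#\{k:\tau_k-s<t\le\tau_k\}$. Hence
\[
\int_0^{+\infty}e^{-\lambda t}|\bX(t+s)-\bX(t)|\,dt\le\frac{Ms}{\lambda}+2se^{\lambda}\sum_{k\ge0}e^{-\lambda k\mu},
\]
and likewise for $\bY$. So, with $C$ depending only on the data,
\begin{equation}\label{eq:J}
J(\bx,\by,D\alpha,\beta)\le J(\bx',\by,\alpha,\beta)+Cs\qquad\mbox{for all }\alpha,\beta .
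\end{equation}
The map $D$ is non-anticipating, so $D\circ\gamma\in\Gamma$ and $\xi\circ D\in\Xi$ for all $\gamma\in\Gamma$, $\xi\in\Xi$. By \eqref{eq:J},
\begin{gather*}
\underline V(P)\le\sup_\beta J(P,D\gamma[\beta],\beta)\le\sup_\beta J(\bx',\by,\gamma[\beta],\beta)+Cs,\\
\inf_\alpha J(P,\alpha,\xi[\alpha])\le\inf_\alpha J(P,D\alpha,\xi[D\alpha])\le\overline V(\bx',\by)+Cs .
\end{gather*}
Taking the infimum over $\gamma$ and the supremum over $\xi$ proves \eqref{eq:delay}.

For \eqref{eq:dpp}, put $Q_\beta=(\bx',\bY(s;\by,\beta))$. By (T2),
\[
J(P,D\alpha,\beta)=J_s(P,a,\beta)+e^{-\lambda s}J(Q_\beta,\alpha,\beta(\cdot+s)).
\]
If $V=\underline V$, choose an $\eps$-optimal $\gamma_Q\in\Gamma$ for every state $Q$. Apply this identity to the strategy $\beta\mapsto D\big(\gamma_{Q_\beta}[\beta(\cdot+s)]\big)$, which belongs to $\Gamma$ by (T2), and let $\eps\to0$. If $V=\overline V$, fix $\xi\in\Xi$ and let $\beta=\xi[a]$. Every $\xi[D\alpha]$ agrees with $\beta$ a.e.\ on $[0,s]$, and $\alpha\mapsto\xi[D\alpha](\cdot+s)$ belongs to $\Xi$. The identity gives $\inf_\alpha J(P,D\alpha,\xi[D\alpha])\le J_s(P,a,\beta)+e^{-\lambda s}\overline V(Q_\beta)$, and \eqref{eq:dpp} follows. \cvd

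\section{Strong subsolutions and supersolutions}\label{sec:strong}

We call a bounded upper semicontinuous $u:\cX\times\cY\to\R$ a {\it strong subsolution} if the following hold at every $P=(\bx,\by)$.
\begin{itemize}
\item[(S1)] If $\bx\in\partial\cX$, then $u(P)\le u^X(P)$.
\item[(S2)] If $\bx\in\partial\cX$, there are $\nu\in\R^n$ with $\nu\cdot w\zeta_X>0$ and states $\bx_s=(x+s\nu+o(s),w)$ such that $u(\bx_s,\by)\to u(P)$ as $s\to0^+$.
\item[(S3)] Suppose that $\bx\notin\partial\cX$, and that either $\by\notin\partial\cY$ or $u(P)>u^Y(P)$. If $u-\varphi$ has a local maximum at $P$, then $\lambda u(P)+H(P,\nabla\varphi(P))\le0$.
\end{itemize}
{\it Strong supersolutions} $v$ are defined through Remark \ref{rem:sym}. Explicitly, $v$ is bounded and lower semicontinuous. If $\by\in\partial\cY$, then $v(P)\ge v^Y(P)$, and $v(\bx,\by_s)\to v(P)$ for some $\by_s=(y+s\sigma+o(s),z)$ with $\sigma\cdot z\zeta_Y>0$. The supersolution inequality is required when $\by\notin\partial\cY$ and either $\bx\notin\partial\cX$ or $v(P)<v^X(P)$.

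We denote by $V^*$ and $V_*$ the upper and lower semicontinuous envelopes of $V$ on $\cX\times\cY$.

\begin{Proposition}\label{prop:env}
Under the Main Assumptions, if $V\in\{\underline V,\overline V\}$, then $V^*$ is a strong subsolution and $V_*$ is a strong supersolution.
\end{Proposition}

{\it Proof.} By Remark \ref{rem:sym} we only consider $u=V^*$. Fix $P=(\bx,\by)$ and take $P_k=(\bx_k,\by_k)\to P$, in the sector of $P$, with $V(P_k)\to u(P)$.

(S1) Let $a$ be outward at $\bx$. By (T4) and (T1) there are $s_k\to0^+$, slightly larger than the first switching instants, such that $\bX(s_k;\bx_k,a)\to\bx^\sharp$. Then \eqref{eq:delay} gives $u(P)\le\limsup_kV(\bX(s_k;\bx_k,a),\by_k)\le u^X(P)$.

(S2) Let $a$ be inward at $\bx$, and put $\nu=f(\bx,a)$, $\bx_s=\bX(s;\bx,a)$. For small $s$, (T3) shows that $\bx_s=(x+s\nu+o(s),w)$ and, by continuous dependence for the frozen equation, that $\bX(s;\bx_k,a)\to\bx_s$. Then \eqref{eq:delay} gives $u(P)\le u(\bx_s,\by)+Cs$. Since $u$ is upper semicontinuous, $u(\bx_s,\by)\to u(P)$.

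(S3) Suppose that $u-\varphi$ has a local maximum at $P$, with $\varphi(P)=u(P)$, and that either $\by\notin\partial\cY$ or $u(P)>u^Y(P)$. We prove, whether or not $\bx\in\partial\cX$, that
\begin{equation}\label{eq:inward}
\lambda u(P)+H_a(P,\nabla\varphi(P))\le0\qquad\mbox{for every $a$ inward at }\bx .
\end{equation}
For $\bx\notin\partial\cX$ this is (S3). If \eqref{eq:inward} fails for some $a$, there are $\theta>0$ and a neighborhood $N$ of $P$ in its sector where
\begin{equation}\label{eq:strict}
V\le\varphi,\qquad \lambda\varphi-f(\cdot,a)\cdot\nabla_x\varphi-g(\cdot,b)\cdot\nabla_y\varphi-\ell(\cdot,a,b)\ge\theta\quad\forall\,b\in B.
\end{equation}
Choose $s_k\to0^+$ with $|V(P_k)-\varphi(P_k)|\le s_k^2$. By \eqref{eq:dpp} there are $\beta_k\in\cB$ such that
\begin{equation}\label{eq:near}
\varphi(P_k)-2s_k^2\le J_{s_k}(P_k,a,\beta_k)+e^{-\lambda s_k}V(Q_k),
\end{equation}
where $Q_k$ is the state reached at time $s_k$. In particular $\liminf_kV(Q_k)\ge u(P)$.

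For large $k$, player $X$ does not switch before $s_k$ by (T3), and player $Y$ switches at most once by (T1). If $Y$ did switch before $s_k$ along a subsequence, then $\by\in\partial\cY$ and $Q_k\to(\bx,\by^\sharp)$ along it. This would give $u^Y(P)\ge u(P)$, which is excluded. So for large $k$ the trajectory stays in $N$ up to time $s_k$. Multiplying the second inequality of \eqref{eq:strict} by $e^{-\lambda t}$ and integrating along the trajectory, we obtain
\[
J_{s_k}(P_k,a,\beta_k)+e^{-\lambda s_k}\varphi(Q_k)\le\varphi(P_k)-\theta s_ke^{-\lambda s_k}.
\]
Since $V(Q_k)\le\varphi(Q_k)$, this contradicts \eqref{eq:near} for large $k$. \cvd

\begin{Proposition}\label{prop:barrier}
Under the Main Assumptions, a bounded continuous viscosity subsolution (supersolution) off the corners is a strong subsolution (supersolution).
\end{Proposition}

{\it Proof.} Let $u$ be such a subsolution. Continuity gives (S2) with $\nu=w\zeta_X$, and (S3) consists of cases 1) and 3) of \eqref{eq:cases}. Suppose that $u(P)>u^X(P)$ at some $P\in\partial\cX\times\cY$. By continuity we may assume $\by\notin\partial\cY$. Take $a$ outward at $\bx$, and let $N$ be the set of points of the sector at distance at most $r$ from $P$. For small $r,c>0$, the set $N$ does not meet $\cX\times\partial\cY$, and on $N$ we have $f(\cdot,a)\cdot w\zeta_X\le-c$, as well as $u>u^X$ wherever $u^X$ is defined.

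Fix $\kappa>2\|u\|_\infty/r^2$. For $K>0$ let $\varphi=\kappa|\cdot-P|^2+Kd_X$, and let $Q$ maximize $u-\varphi$ on $N$. Comparing with $P$ gives $|Q-P|<r$, so $Q$ is a local maximum point, and it falls under case 1) or 2). Therefore
\[
0\ge\lambda u(Q)+H_a(Q,\nabla\varphi(Q))\ge cK-\lambda\|u\|_\infty-2M-4M\kappa r,
\]
which is false for large $K$. This proves (S1). \cvd

\section{Comparison and uniqueness}\label{sec:comparison}

\begin{Proposition}\label{prop:comp}
Under the Main Assumptions, if $u$ is a strong subsolution and $v$ is a strong supersolution, then $u\le v$ on $\cX\times\cY$.
\end{Proposition}

{\it Proof.} {\it First step: choice of a maximum point.} Let $\chi(P)=(1+|x|^2+|y|^2)^{1/2}$, which does not depend on the labels and satisfies $|\nabla\chi|\le1$. For $\delta>0$, the function $u-v-\delta\chi$ attains its maximum $\Lambda$ on $\cX\times\cY$. Among the maximum points, choose $\bar P=(\bx,\by)$ with the fewest players on a threshold. We claim that
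\begin{equation}\label{eq:uncoupled}
\bx\in\partial\cX\ \Longrightarrow\ v(\bar P)<v^X(\bar P),\qquad
\by\in\partial\cY\ \Longrightarrow\ u(\bar P)>u^Y(\bar P).
\end{equation}
Indeed, if $\bx\in\partial\cX$, then $(\bx^\sharp,\by)$ has fewer players on a threshold by \eqref{eq:gap}, so it is not a maximum point. With (S1) this gives $u^X-v^X<u-v\le u^X-v$ at $\bar P$. In the same way, if $\by\in\partial\cY$, then $u^Y-v^Y<u-v\le u-v^Y$ at $\bar P$.

{\it Second step: doubling of variables.} If $\bx\in\partial\cX$, take $\nu$ and $\bx_s$ from (S2) for $u$ at $\bar P$; otherwise put $\nu=0$, $\bx_s=\bx$. Define $\sigma$ and $\by_s$ likewise from $v$. Let $N$ be a compact neighborhood of $\bar P$ in its sector, and let $(P_\eps,Q_\eps)$ maximize on $N\times N$ the function
\[
\Phi_\eps(P,Q)=u(P)-v(Q)-\delta\chi(P)-|P-\bar P|^2-\Big|\frac{P-Q}{\eps}-(\nu,-\sigma)\Big|^2 .
\]
As $\eps\to0^+$ we have $\Phi_\eps\big((\bx_\eps,\by),(\bx,\by_\eps)\big)\to\Lambda$, and so $\liminf\Phi_\eps(P_\eps,Q_\eps)\ge\Lambda$. In particular $r_\eps=(P_\eps-Q_\eps)/\eps-(\nu,-\sigma)$ is bounded, and $P_\eps-Q_\eps=O(\eps)$. Compactness and semicontinuity then give $\limsup\big(u(P_\eps)-v(Q_\eps)-\delta\chi(P_\eps)\big)\le\Lambda$. Hence both squares in $\Phi_\eps(P_\eps,Q_\eps)$ tend to zero, and $u(P_\eps)-v(Q_\eps)\to u(\bar P)-v(\bar P)$. Using the semicontinuity of $u$ and $v$ once more, we get
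\begin{equation}\label{eq:limits}
r_\eps\to0,\qquad P_\eps,Q_\eps\to\bar P,\qquad u(P_\eps)\to u(\bar P),\qquad v(Q_\eps)\to v(\bar P).
\end{equation}

{\it Third step: the viscosity inequalities.} Let $\eps$ be small. If $\bx\notin\partial\cX$, neither $P_\eps$ nor $Q_\eps$ lies on $\partial\cX\times\cY$. If $\bx\in\partial\cX$, then, regarding $d_X$ as a function on the sector,
\[
d_X(P_\eps)=d_X(Q_\eps)+\eps\big(\nu\cdot w\zeta_X+o(1)\big)>0 .
\]
Moreover $v(Q_\eps)<v^X(Q_\eps)$ whenever $Q_\eps\in\partial\cX\times\cY$, by \eqref{eq:uncoupled}, \eqref{eq:limits} and the lower semicontinuity of $v^X$. Symmetrically, $d_Y(Q_\eps)>0$, and $u(P_\eps)>u^Y(P_\eps)$ whenever $P_\eps\in\cX\times\partial\cY$. Thus (S3) applies to $u$ at $P_\eps$, and its counterpart applies to $v$ at $Q_\eps$:
\begin{gather*}
\lambda u(P_\eps)+H\Big(P_\eps,\frac{2r_\eps}{\eps}+\delta\nabla\chi(P_\eps)+2(P_\eps-\bar P)\Big)\le0,\\
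\lambda v(Q_\eps)+H\Big(Q_\eps,\frac{2r_\eps}{\eps}\Big)\ge0 .
\end{gather*}
Subtracting and using \eqref{eq:H},
\[
\lambda\big(u(P_\eps)-v(Q_\eps)\big)\le2L|P_\eps-Q_\eps|\Big(1+\frac{2|r_\eps|}{\eps}\Big)+2M\big(\delta+2|P_\eps-\bar P|\big).
\]
Letting $\eps\to0^+$ gives $\Lambda\le u(\bar P)-v(\bar P)\le2M\delta/\lambda$. Hence $u-v\le\delta\chi+2M\delta/\lambda$ everywhere, and we let $\delta\to0^+$. \cvd

\begin{Theorem}\label{thm:main}
Under the Main Assumptions the following hold.

i) The values $\underline V$ and $\overline V$ coincide. Their common value $V$ is a bounded continuous viscosity solution of \eqref{eq:HJI}, in the sense of \eqref{eq:cases}, and at every corner
\begin{equation}\label{eq:compat}
V^Y\le V^{XY}\le V^X .
\end{equation}

ii) Every bounded continuous viscosity solution of \eqref{eq:HJI} off the corners equals $V$.
\end{Theorem}

{\it Proof.} Propositions \ref{prop:env} and \ref{prop:comp} give
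\[
(\underline V)^*\le(\overline V)_*\le(\overline V)^*\le(\underline V)_*\le(\underline V)^* .
\]
So the two values equal one continuous function $V$, which is a strong subsolution and a strong supersolution. Cases 1) and 3) of \eqref{eq:cases} are covered by (S3), while cases 2) and 4) never occur by (S1). Thus $V$ is a viscosity subsolution and, symmetrically, a supersolution. At a corner $(\bx,\by)$, the inequality $V\le V^X$ at the point $(\bx,\by^\sharp)$ and the inequality $V\ge V^Y$ at the point $(\bx^\sharp,\by)$ give \eqref{eq:compat}. Finally, if $u$ is as in ii), Propositions \ref{prop:barrier} and \ref{prop:comp} yield $u\le V\le u$. \cvd

\section{On the corner condition}\label{sec:corner}

In place of case 4), the definition in \cite[Section 3]{hybrid} requires at a corner
\begin{equation}\label{eq:original}
\begin{array}{ll}
\lambda u+H(P,\nabla\varphi)\le0&\mbox{at local maxima of $u-\varphi$ with } u^X\ne u>u^Y,\\
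\lambda u+H(P,\nabla\varphi)\ge0&\mbox{at local minima of $u-\varphi$ with } u^Y\ne u<u^X.
\end{array}
\end{equation}
By Theorem \ref{thm:main} ii), $V$ is the only possible bounded continuous solution in that sense. Since $V^Y\le V\le V^X$ at the corners, for $u=V$ both premises reduce to $V^Y<V<V^X$, which says that each player strictly prefers not to switch. We call such a corner {\it strict}.

\begin{Proposition}\label{prop:corner}
Under the Main Assumptions the following hold.

i) $V$ satisfies \eqref{eq:original} if the maximum over $a$ in the first line, and the minimum over $b$ in the second, are restricted to inward controls.

ii) $V$ satisfies \eqref{eq:original} as written if and only if no strict corner is a local extremum point of $V-\varphi$ for any test function $\varphi$.
\end{Proposition}

{\it Proof.} Part i) is \eqref{eq:inward} together with Remark \ref{rem:sym}. In ii), if there is no such extremum, then \eqref{eq:original} is empty. If $V-\varphi$ has a local maximum at a strict corner $P$, so does $V-\varphi-Kd_X$ for every $K>0$. Because $X$ has an outward control, $H(P,\nabla\varphi(P)+K\nabla d_X)\to+\infty$ as $K\to+\infty$, and the first line of \eqref{eq:original} fails. Local minima are symmetric. \cvd

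\begin{Remark}\label{rem:example}
The failure does occur. Take $n=m=1$, $\zeta_X=\zeta_Y=1$, thresholds $0$ and $1$ for both players, and
\[
A=B=[-1,1],\quad f=a,\quad g=b,\quad \lambda=1,\quad \ell_1=\frac{1-w}{2},\quad \ell_2=1+z .
\]
All the hypotheses of \cite{hybrid} hold. The cost is the sum of two independent terms. For each player the constant control $1$ is optimal, since it reaches the label $1$ as early as possible and keeps it. On the sector $w=z=1$, that is on $\{x\ge0,\ y\ge0\}$, we have $V\equiv2$ and $H=|p|-|q|-2$. At its corner $x=y=0$,
\[
V^Y=\frac2e\ <\ V^{XY}=1+\frac1e\ <\ V=2\ <\ V^X=3-\frac1e .
\]
For $\varphi(x,y)=x$, the function $V-\varphi$ has a maximum at the corner, and there $\lambda V+H(P,\nabla\varphi)=1>0$. So $V$ violates \eqref{eq:original}, and with that condition the system has no bounded continuous solution. The same test function rules out the alternative premise $u>u^{XY}$.
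\end{Remark}

\section{Conclusions}\label{sec:end}

Under the Main Assumptions, we have characterized the value of the thermostatic game by one delay estimate and one comparison principle, after a necessary correction of the corner condition. The gap between the thresholds serves two purposes: it bounds the frequency of the switches, which gives \eqref{eq:delay}, and it places a switched player away from the threshold, which gives \eqref{eq:uncoupled}. Our proof of \eqref{eq:delay} depends on the decoupling of the cost in the controls, and we make no claim for coupled costs.

\end{document}
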